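# Randomized Extrapolation Accelerates Stochastic Approximation Beyond Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation (SA) seeks a root of a mean field observed through a noisy and possibly biased oracle. For non-gradient fields with a smooth Lyapunov function, Dieuleveut, Fort, Moulines and Wai bound the error after $T$ calls by a bias floor plus $O(\sqrt{(\nu+G^2)/T})$. Here $\nu$ is the mean square error of the oracle and $G$ is the size of the field. We show that one exponential random number per iteration removes $G$ from the leading term. For Lipschitz fields, the error above the floor becomes $O(\sqrt{\nu/T}+T^{-3/4})$, and the condition number $\kappa$ in the complexity becomes $\kappa^{1/3}$. For fields with $r$ bounded derivatives, the exponent $3/4$ becomes $(2r+1)/(2r+2)$. For unbiased oracles, we prove that these rates are optimal among all algorithms, and that no deterministic algorithm attains them. We also find the exact bias floor: going below it takes exponentially many calls in the dimension.

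## I. Introduction

Stochastic approximation goes back to Robbins and Monro [2]. It solves $h(w)=0$ from random evaluations of the mean field $h$. Its best known instance is the stochastic gradient method. In expectation-maximization (EM), temporal difference learning and many other algorithms, however, $h$ is not a gradient. Convergence then rests on a Lyapunov function $V$, which the algorithm does not observe.

Dieuleveut, Fort, Moulines and Wai [1] gave a general finite-time theory for this setting, following Karimi et al. [3]. Suppose that $V$ is $L_V$-smooth with initial gap $\Delta$, and that $\langle\nabla V,h\rangle\le-\varrho W$ for an error criterion $W$. For an unbiased oracle, their main theorem [1, Theorem 1] gives $\mathbb E[W]\le\epsilon$ after

$$O\Big(\frac{L_V\Delta\,\nu}{\varrho^2\epsilon^2}+\frac{L_V\Delta\,G^2}{\varrho^2\epsilon^2}\Big)\tag{1}$$

calls, where $\nu$ and $G^2$ bound the variance and $\|h\|^2$ on $\{W\le\epsilon\}$. A squared bias $\tau_0$ adds an error floor of order $\sqrt{\tau_0}$.

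Later work covers adaptive steps [4] and weaker conditions on the noise [5], [6]; see also [7]. For gradient fields, the first term of (1) is optimal [8]. The floor is then known to be $O(\tau_0)$ [9], [10], and [11] gives lower bounds for biased oracles.

The second term of (1) is a discretization error, so mini-batches do not reduce it. For monotone Lipschitz fields, extrapolation methods replace it by $O(1/\epsilon)$ [12]–[14]. Their analysis needs the Lyapunov function to be the distance or Bregman divergence built into the method. To our knowledge, no such acceleration was known under the general conditions of [1]. We determine how much is possible.

In the **first part**, we extend [1, Theorem 1] to a recursion with a randomized extrapolation step (Theorem 1). If $h$ is $L_h$-Lipschitz, the second term of (1) equals $L_h\Delta\kappa/(\varrho\epsilon)$ with $\kappa\asymp L_VG^2/(\varrho\epsilon L_h)$. We replace $\kappa$ by $\kappa^{1/3}$ (Theorem 2), and gain more for smoother fields (Theorem 3).

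The **second part** proves matching lower bounds (Theorem 4) and identifies the optimal bias floor (Theorem 5). The table gives the number of calls for an exact oracle and a Lipschitz field.

| | Bounded field | Criterion $W=\lVert h\rVert^2$ |
|---|---|---|
| Upper bound of [1] | $\epsilon^{-2}$ | $\kappa/\epsilon$ |
| Lower bound, deterministic algorithms (new) | $\epsilon^{-2}$ | $\kappa/\epsilon$ |
| Upper and lower bound, randomized algorithms (new) | $\epsilon^{-4/3}$ | $\kappa^{1/3}/\epsilon$ |

This separation has no counterpart for smooth gradient fields, where gradient descent is optimal even among randomized methods [15]. The **third part** treats finite sums.

Several ingredients are borrowed. Extrapolating with the previous oracle value is Popov's idea [12]. The identity for exponentially distributed steps is due to Zhang and Cutkosky [16]. Randomization and optimistic updates were combined for gradient fields in [17]. A gain of half an order through randomization is classical in quadrature [18] and for differential equations on a fixed time interval [19], and it is used for sampling in [20]. Our lower bound uses hidden bumps, as in [18], and the Bernoulli masking of [8].

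**Notations.** $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. We write $\mathbb E^{\mathcal F}$ for conditional expectation, $\nabla^j$ for the $j$-th derivative, and $t_+=\max(t,0)$.

## II. Stochastic Approximation Scheme

Let $H(w,X)$ be the oracle and $(\gamma_k)$ a deterministic sequence of positive step sizes. The classical recursion is $w_{k+1}=w_k+\gamma_{k+1}H(w_k,X_{k+1})$. We add a *hint* $v_k$, which is a guess of the next oracle value. A hint is a polynomial map from $\mathbb R_+$ to $\mathbb R^d$, of fixed degree and with square-integrable coefficients. Except in Theorem 3, it is a constant vector.

> **Extrapolated SA.** Fix $x_0\in\mathbb R^d$. At iteration $k\ge0$, choose $v_k$ from past observations. Draw an independent standard exponential variable $\xi_k$, set $S_k=\gamma_{k+1}\xi_k$, and compute
> $$w_k=x_k+\int_0^{S_k}v_k(t)\,dt,\qquad R_k=H(w_k,X_{k+1})-v_k(S_k),\qquad x_{k+1}=w_k+\gamma_{k+1}R_k.\tag{2}$$

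The iterate follows the hint for a random time and is then corrected by the residual $R_k$. The choice $v_k=0$ gives classical SA.

Let $\mathcal G_k$ be the information available just before $\xi_k$ is drawn, and let $\mathcal F_k=\mathcal G_k\vee\sigma(\xi_k)$.

## III. Assumptions

Fix a Borel function $W:\mathbb R^d\to\mathbb R_+$. The first two assumptions are those of [1, Theorem 1].

**H1.**

- a) $\|h\|^2\le c_{h,0}+c_{h,1}W$.
- b) The answer $Y$ to a call at $w$ is square integrable. Conditionally on everything that precedes it, $\|\mathbb E Y-h(w)\|^2\le\tau_0+\tau_1W(w)$.
- c) With the same conditioning, $\mathbb E\|Y-\mathbb EY\|^2\le\sigma_0^2+\sigma_1^2W(w)$.

**H2.** There is a function $V$, bounded below and with $L_V$-Lipschitz gradient, such that $\langle\nabla V,h\rangle\le-\varrho W$ for some $\varrho>0$.

Let $c_V\in(0,\infty]$ satisfy $\|\nabla V\|\le c_V\sqrt W$. The value $c_V=\infty$ imposes no condition. In that case we require $\tau_0=\tau_1=0$ and set $c_V^2\tau_\ell=0$.

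**NA.** $c_V^2\tau_1<\varrho^2$.

This is weaker than the condition $c_V(\sqrt{\tau_0}/2+\sqrt{\tau_1})<\varrho$ of [1]. For the faster rates we use the following assumption, which [1] makes in its asymptotic analysis.

**H3.** $h$ is $L_h$-Lipschitz, with $L_h>0$.

Define $\Delta=V(x_0)-\inf V$ and

$$\nu_\ell=\sigma_\ell^2+\tau_\ell,\qquad\mu=\frac{\varrho^2-c_V^2\tau_1}{2\varrho},\qquad W_\star=\frac{c_V^2\tau_0}{\varrho^2-c_V^2\tau_1}.$$

For an unbiased oracle, $\mu=\varrho/2$ and $W_\star=0$.

## IV. Non-asymptotic convergence bounds

### A. Finite-time bounds and sample complexity

The analysis starts from a descent inequality in which only the residual enters the second-order term.

**Lemma 1 (Robbins–Siegmund type inequality).** *Assume H1-b), H2 and NA. Then, with $\gamma=\gamma_{k+1}$,*

$$\mathbb E^{\mathcal G_k}[V(x_{k+1})]\le V(x_k)-\gamma\mu\,\mathbb E^{\mathcal G_k}[W(w_k)-W_\star]+\frac{L_V\gamma^2}{2}\,\mathbb E^{\mathcal G_k}\|R_k\|^2 .$$

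*Proof.* By induction, $x_k$, $w_k$ and $R_k$ are square integrable. Given $\mathcal G_k$, the function $\varphi(t)=V(x_k+\int_0^tv_k)$ is $C^1$, and $\varphi$ and $\varphi'$ have polynomial growth. Integration by parts gives

$$\int_0^\infty\varphi(t)\gamma^{-1}e^{-t/\gamma}dt=\varphi(0)+\int_0^\infty\varphi'(t)e^{-t/\gamma}dt,$$

that is,

$$\mathbb E^{\mathcal G_k}[V(w_k)]=V(x_k)+\gamma\,\mathbb E^{\mathcal G_k}\langle\nabla V(w_k),v_k(S_k)\rangle.\tag{3}$$

By smoothness,

$$V(x_{k+1})\le V(w_k)+\gamma\langle\nabla V(w_k),H(w_k,X_{k+1})-v_k(S_k)\rangle+\frac{L_V\gamma^2}{2}\|R_k\|^2.$$

Take the conditional expectation and insert (3). The two inner products with the hint cancel.

It remains to bound the inner product with the oracle. Write $\mathbb E^{\mathcal F_k}[H(w_k,X_{k+1})]=h(w_k)+b_k$. By H2 and Young's inequality,

$$\langle\nabla V(w_k),h(w_k)+b_k\rangle\le-\varrho W(w_k)+\frac\varrho2W(w_k)+\frac{c_V^2}{2\varrho}\big(\tau_0+\tau_1W(w_k)\big)=-\mu\big(W(w_k)-W_\star\big).\qquad∎$$

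> **Theorem 1.** *Assume H1-b), H2 and NA. For any hints, any step sizes and any $T\ge1$,*
> $$\frac{\sum_{k=0}^{T-1}\gamma_{k+1}\mathbb E[W(w_k)]}{\sum_{k=0}^{T-1}\gamma_{k+1}}\le W_\star+\frac{2\Delta+L_V\sum_{k=0}^{T-1}\gamma_{k+1}^2\mathbb E\|R_k\|^2}{2\mu\sum_{k=0}^{T-1}\gamma_{k+1}}.$$

*Proof.* Take expectations in Lemma 1 and sum over $k$. ∎

**Remark 1.** This argument contains that of [1, Theorem 1]. Take $v_k=0$, bound $\mathbb E\|R_k\|^2$ by H1, and use the weight $c_V(\sqrt{\tau_0}+\sqrt{\tau_1})$ in Young's inequality. Our weight $\varrho$ minimizes the floor. For gradient fields, it gives the floor $\tau_0/(1-\tau_1)$ of [9].

**Constant step size.** We now use the last oracle value as the hint. Set $w_{-1}=x_0$ and

$$v_k=H(w_{k-1},X_k),\qquad k\ge0.\tag{4}$$

Then $T$ iterations cost $T+1$ calls. For a step size $\gamma$, define

$$\bar\eta_\ell=20\nu_\ell+32\gamma^2L_h^2c_{h,\ell},\qquad\ell\in\{0,1\}.$$

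The corresponding constants in [1] are at least $\nu_\ell+c_{h,\ell}$. The acceleration comes from the factor $\gamma^2L_h^2$.

> **Theorem 2.** *Assume H1–H3 and NA. Run (2) with the hints (4) and a constant step such that $\gamma L_h\le1/3$ and $\gamma L_V\bar\eta_1\le\mu$. Then, for any $T\ge1$,*
> $$\frac1T\sum_{k=0}^{T-1}\mathbb E[W(w_k)]\le W_\star+\frac{2\Delta}{\mu\gamma T}+\frac{2L_V\gamma(\bar\eta_0+\bar\eta_1W_\star)}{\mu}+\frac{W(x_0)}T.$$

*Proof.* Let $e_k=H(w_k,X_{k+1})-h(w_k)$ and $R_{-1}=0$. For $k\ge-1$, set

$$a_k=\mathbb E\|R_k\|^2,\qquad g_k=\mathbb E\|h(w_k)\|^2,\qquad n_k=\mathbb E\|e_k\|^2.$$

For $k\ge0$, we have

$$R_k=h(w_k)-h(w_{k-1})+e_k-e_{k-1},\qquad w_k-w_{k-1}=\gamma R_{k-1}+\gamma\xi_k\big(h(w_{k-1})+e_{k-1}\big).$$

The variable $\xi_k$ is independent of $\mathcal G_k$, and $\mathbb E\xi_k^2=2$. Hence

$$\mathbb E\|w_k-w_{k-1}\|^2\le2\gamma^2a_{k-1}+8\gamma^2(g_{k-1}+n_{k-1}).$$

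With $q=\gamma^2L_h^2\le1/9$, H3 gives

$$a_k\le4qa_{k-1}+16q(g_{k-1}+n_{k-1})+4n_k+4n_{k-1}\le\tfrac12a_{k-1}+16qg_{k-1}+4n_k+6n_{k-1}.$$

Summing over $k$ and using H1, we obtain

$$\sum_{k=0}^{T-1}a_k\le\sum_{k=-1}^{T-1}(32qg_k+20n_k)\le\sum_{k=-1}^{T-1}\big(\bar\eta_0+\bar\eta_1\mathbb E[W(w_k)]\big).$$

Let $\Sigma=\sum_{k=0}^{T-1}(\mathbb E[W(w_k)]-W_\star)$. We may assume $\Sigma\ge0$. The last sum is at most $2T(\bar\eta_0+\bar\eta_1W_\star)+\bar\eta_1(\Sigma+W(x_0))$. Theorem 1 and the condition $\gamma L_V\bar\eta_1\le\mu$ then yield

$$\gamma\mu\Sigma\le\Delta+L_V\gamma^2T(\bar\eta_0+\bar\eta_1W_\star)+\frac{\gamma\mu}2\big(\Sigma+W(x_0)\big).$$

Rearranging concludes the proof. ∎

Let $\nu_\star=\nu_0+\nu_1W_\star$. For large $T$, the step $\gamma=\min\{T^{-1/4},(\nu_\star T)^{-1/2}\}$ gives the error bound

$$W_\star+O\big(\sqrt{\nu_\star/T}+T^{-3/4}\big).$$

Suppose in particular that $\sigma_0=\tau_0=0$ and $c_{h,0}>0$. The rate $T^{-1/2}$ of [1] then improves to $T^{-3/4}$, even with multiplicative noise and relative bias.

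**$\epsilon$-approximate stationarity.** For $\epsilon>0$, define

$$\nu=\nu_0+\nu_1(W_\star+\epsilon),\qquad G^2=c_{h,0}+c_{h,1}(W_\star+\epsilon),\qquad\kappa=\frac{L_VG^2}{\mu\epsilon L_h}.\tag{5}$$

**Corollary 1.** *Assume H1–H3, NA and $\kappa\ge1$. Use the hints (4) and the step given by $\gamma^{-1}=\max\{320L_V\nu/(\mu\epsilon),\,8L_h\kappa^{1/3}\}$. Let $\hat w$ be drawn uniformly from $w_0,\dots,w_{T-1}$. Then $\mathbb E[W(\hat w)]\le W_\star+\epsilon$ as soon as*

$$T\ge\max\Big\{1280\,\frac{L_V\Delta\,\nu}{\mu^2\epsilon^2},\ \ 32\,\frac{L_h\Delta}{\mu\epsilon}\,\kappa^{1/3},\ \ \frac{4W(x_0)}\epsilon\Big\}.\tag{6}$$

*The last term can be omitted when $W$ is proportional to $\|h\|^2$.*

*Proof.* We have $\gamma L_h\le1/8$ and

$$\gamma L_V\big(\bar\eta_0+\bar\eta_1(W_\star+\epsilon)\big)=20\gamma L_V\nu+32(\gamma L_h)^3\kappa\mu\epsilon\le\mu\epsilon/8.$$

Thus Theorem 2 applies, and its last three terms are at most $\epsilon/2$, $\epsilon/4$ and $\epsilon/4$.

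Let $\Phi_t$ be the flow of $h$. By H3, $\|h(\Phi_t(x_0))\|\ge e^{-L_ht}\|h(x_0)\|$. If $W\propto\|h\|^2$, integrating H2 along the flow gives $\Delta\ge\varrho W(x_0)/(2L_h)$. The second term of (6) then dominates the third. ∎

**Faster rates.** Smoother fields allow better hints. Fix an integer $r\ge1$. At iteration $k$, start from $P^0=0$. Given $P^j$, call the oracle at the points $x_k+\int_0^{i\gamma}P^j$, for $i=0,\dots,r-1$. Let $P^{j+1}$ be the polynomial of degree less than $r$ that takes the returned values at the times $i\gamma$. Finally, set $v_k=P^r$. One iteration costs $r^2+1$ calls.

**Theorem 3.** *Assume H1, H2 and NA with $\nu_1=0$. Suppose that $h$ is $C^r$ and $\|\nabla^jh\|\le M_h$ for $0\le j\le r$. With the above hints and $\gamma=\min\{T^{-1/(2r+2)},(\nu_0T)^{-1/2}\}$,*

$$\frac1T\sum_{k=0}^{T-1}\mathbb E[W(w_k)]\le W_\star+\frac{C(\Delta+L_V)}\mu\Big(\sqrt{\frac{\nu_0}T}+T^{-\frac{2r+1}{2r+2}}\Big),$$

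*where $C$ depends only on $r$ and $M_h$.*

*Proof.* Let $f(t)=h(\Phi_t(x_k))$. By the chain rule, $\|f^{(r)}\|\le C$. Set

$$z_j=\sup_{t\ge0}(1+t/\gamma)^{-r}\|P^j(t)-f(t)\|,$$

so that $z_0\le M_h$. We use three estimates.

- The interpolant of $f$ at the times $i\gamma$ has error at most $C(\gamma+t)^r$ at time $t$.
- The Lagrange basis polynomials are bounded by $C(1+t/\gamma)^{r-1}$.
- The $i$-th query point is within $C\gamma z_j$ of $\Phi_{i\gamma}(x_k)$.

Together they give $\|z_{j+1}\|_2\le C(\gamma^r+\gamma\|z_j\|_2+\sqrt{\nu_0})$. Since $\gamma\le1$, it follows that $\|z_r\|_2\le C(\gamma^r+\sqrt{\nu_0})$. Moreover,

$$\|h(w_k)-v_k(S_k)\|\le M_h\|w_k-\Phi_{S_k}(x_k)\|+\|f(S_k)-v_k(S_k)\|\le C(1+\xi_k)^{r+1}z_r.$$

As $\xi_k$ is independent of $z_r$, we get $\mathbb E\|R_k\|^2\le C(\nu_0+\gamma^{2r})$. The claim now follows from Theorem 1. ∎

### B. Application to the examples

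For stochastic EM, [1] verifies H1 and H2 with $W=\|h\|^2$, $\varrho=v_{\min}$ and $c_V=v_{\max}$.

*Mini-batch EM.* With batch size $\mathsf b$, the oracle is unbiased and $\sigma_\ell^2=\bar\sigma_\ell^2/\mathsf b$. For every $\mathsf b$, the guarantee of [1] needs at least $4L_V\Delta/(v_{\min}^2\epsilon)$ M-steps. Assume H3 and $\kappa=2L_V/(v_{\min}L_h)\ge1$, and choose $\mathsf b=\lceil\kappa^{2/3}(\bar\sigma_0^2/\epsilon+\bar\sigma_1^2)\rceil$. Corollary 1 then divides the number of M-steps by a factor of order $\kappa^{2/3}$. The order of the total number of samples does not increase.

*EM with importance sampling.* With $\mathsf m$ Monte Carlo samples, $\tau_\ell=O(\mathsf m^{-2})$. The floor is therefore $O(\mathsf m^{-2})$, where [1] obtains $O(\mathsf m^{-1})$. This gain already holds with $v_k=0$.

## V. Lower bounds

An *algorithm* knows the dimension and the constants in the assumptions, with $x_0=0$. It calls the oracle at $T$ arbitrary, adaptively chosen points and returns an arbitrary point $\hat w$. It is *deterministic* if it uses no randomness of its own.

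### A. The rate

The following proposition is proved in the Appendix.

**Proposition 1.** *For each integer $r\ge1$ there is $C_r\ge1$ with the following property. Let $m\in(0,1]$, $D\ge1$ and $\zeta\ge0$. Consider either*

- *(i) any algorithm, with $T\le\frac D{16}\big(m^{-1-1/(2r+1)}+\zeta^2m^{-2}\big)$; or*
- *(ii) a deterministic algorithm, with $\zeta=0$ and $T\le\frac D8m^{-1-1/r}$.*

*Then, in some finite dimension, there are smooth $h$ and $V\ge0$ with*

$$V(0)\le8D,\quad\|\nabla^2V\|\le C_r,\quad\|h\|^2\le2,\quad\max_{1\le j\le r}\|\nabla^jh\|\le C_r,\quad\langle\nabla V,h\rangle\le-\frac m2\|h\|^2,$$

*and an unbiased oracle with variance at most $\zeta^2\|h\|^2$, such that $\mathbb P(\|h(\hat w)\|\ge1)\ge3/4$.*

> **Theorem 4.** *There are numerical constants $c,C>0$ such that the following holds. Fix the constants of H1–H3 with $\tau_0=\tau_1=0$, and fix $\Delta,\epsilon>0$. With the notation (5), suppose that $\kappa\ge12$ and $\Delta\ge CL_VG^2/L_h^2$. Any algorithm that guarantees $\mathbb E[W(\hat w)]\le\epsilon$ on all instances with these constants, in all dimensions, needs*
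> $$T\ge c\Big(\frac{L_V\Delta\,\nu}{\mu^2\epsilon^2}+\frac{L_h\Delta}{\mu\epsilon}\,\kappa^{1/3}\Big).$$
> *A deterministic algorithm needs $T\ge c\,L_h\Delta\kappa/(\mu\epsilon)$, even with an exact oracle. Both bounds hold on instances with $W\propto\|h\|^2$.*

*Proof.* Set

$$\ell=\frac{C_1G}{L_h},\qquad\lambda=\frac{L_V\ell^2}{C_1},\qquad m=\frac{12}\kappa,\qquad\zeta^2=\frac\nu{G^2},\qquad D=\frac\Delta{8\lambda}=\frac{L_h\Delta}{8C_1\mu\epsilon\kappa}.$$

With $C=8C_1$ we have $D\ge1$. Take the instance of Proposition 1 for $r=1$ and rescale it:

$$\tilde h(w)=\frac G{\sqrt2}h(w/\ell),\qquad\tilde V(w)=\lambda V(w/\ell),\qquad W(w)=2\epsilon\|h(w/\ell)\|^2.$$

The oracle is rescaled like $h$. Then $\tilde h$ is $L_h$-Lipschitz, $\tilde V$ is $L_V$-smooth, and $\tilde V(0)\le\Delta$. Since $\mu=\varrho/2$,

$$\langle\nabla\tilde V,\tilde h\rangle\le-\frac{L_VG^2m}{4\sqrt2\,L_h\epsilon}W=-\frac{3\mu}{\sqrt2}W\le-\varrho W.$$

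The quantity $\|h\|^2/2$ is at most $\min\{1,W/\epsilon\}$. Hence $\|\tilde h\|^2=G^2\|h\|^2/2\le c_{h,0}+c_{h,1}W$, and the variance is at most $\nu\|h\|^2/2\le\sigma_0^2+\sigma_1^2W$.

For the budgets of Proposition 1, $\mathbb E[W(\hat w)]\ge3\epsilon/2$. Substituting $m$, $\zeta$ and $D$ into these budgets gives the stated bounds. ∎

Thus Corollary 1 is optimal up to numerical factors on these classes, and randomization is necessary. Regularity of $h$ is necessary as well: choosing $L_h$ so large that $\kappa=12$ turns the lower bound into (1).

Theorem 3 is also optimal. For $T\ge\max\{1,\zeta^2\}$, apply Proposition 1 with $D=1$, $W=m\|h\|^2$ and

$$m=\tfrac1{16}\max\big\{T^{-(2r+1)/(2r+2)},\ \zeta T^{-1/2}\big\}.$$

The constants of the instance do not depend on $T$, and the error is at least $3m/4$. For deterministic algorithms, one may take $m=\frac18T^{-r/(r+1)}$.

### B. The bias floor

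For $W=\|h\|^2$ and $\tau_1=0$, the floor $W_\star$ exceeds the squared bias by the factor $c_V^2/\varrho^2$. This factor cannot be reduced with a subexponential number of calls.

**Theorem 5.** *Let $d\ge2$ and $\varrho\le c_V<\infty$. Suppose that NA holds and $0<\epsilon\le W_\star$, or that NA fails and $\epsilon>0$. For every algorithm, there is an instance of H1–H3 with gap at most $\Delta$, $W=\|h\|^2$, $L_h=L_V/c_V$ and a noiseless biased oracle, such that*

$$\mathbb P\big(W(\hat w)<\epsilon\big)\le(T+1)\Big(\frac{c_V^2\epsilon}{L_V\Delta}\Big)^{d-1}.$$

*Proof.* Write $w=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and $e=(1,0)$. Draw $z$ uniformly from the centered ball of radius $\Delta/(c_V\sqrt\epsilon)$ in $\mathbb R^{d-1}$. With $\cos\vartheta=\varrho/c_V$, set

$$V(w)=\int_0^{\|y-z\|}\min\{L_Vs,\,c_V\sqrt\epsilon\}\,ds,\qquad H=\frac{\sin\vartheta}{c_V}\|\nabla V\|\,e,\qquad h=H-\frac{\cos\vartheta}{c_V}\nabla V.$$

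The function $V$ is $L_V$-smooth, and $V(0)\le\Delta$. Since $\nabla V\perp e$, the field $h$ is $L_V/c_V$-Lipschitz, $\|\nabla V\|=c_V\|h\|$, and $\langle\nabla V,h\rangle=-\varrho W$.

The squared bias is $(\varrho/c_V)^2W$, and $0\le W\le\epsilon$. The inequality $(\varrho/c_V)^2W\le\tau_0+\tau_1W$ holds at $W=0$ and, by hypothesis, at $W=\epsilon$. It therefore holds in between, which proves H1-b).

Outside the cylinder $\|y-z\|<c_V\sqrt\epsilon/L_V$, we have $W=\epsilon$ and $H=\sqrt\epsilon\sin\vartheta\,e$. Run the algorithm against this constant answer. Its queries and output are then independent of $z$, and each lies in the cylinder with probability at most $(c_V^2\epsilon/(L_V\Delta))^{d-1}$. If none does, the true run is identical. A union bound and averaging over $z$ finish the proof. ∎

## VI. Variance Reduction

Suppose that $h=n^{-1}\sum_{i=1}^nh_i$, where $h_i$ is $L_i$-Lipschitz, and let $\bar L^2=n^{-1}\sum_iL_i^2$. When $c_{h,0}>0$, the SA-SPIDER method of [1] uses $O(\sqrt n\,\epsilon^{-2})$ evaluations of the $h_i$.

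We combine (2) with the control variate of Johnson and Zhang [21]. Every $n$ iterations, store $\tilde x=x_k$ and compute $v=h(\tilde x)$. Use the hint $v$ and the unbiased oracle $v+h_I(w_k)-h_I(\tilde x)$, where $I$ is a fresh uniform index.

**Proposition 2.** *Under H1-a) and H2, and with a suitable constant step, this scheme reaches $\mathbb E[W(\hat w)]\le\epsilon$ after $O(n\epsilon^{-1}+n^{2/3}\epsilon^{-4/3})$ evaluations, for $\epsilon\le1$.*

*Proof.* Let $q=\gamma n\bar L$, and take the largest $\gamma$ such that $q\le1/6$ and $18\gamma L_Vq^2G^2\le\mu\epsilon$. Within an epoch, let $z=\bar L\max_k\|w_k-\tilde x\|_2$, so that $\|R_k\|_2\le z$.

Summing (2) over the epoch gives $z\le q(\sqrt2\|v\|_2+z)$, hence $z\le2q\|v\|_2$. Also $\|v\|_2\le\|h(w_k)\|_2+z$, hence $\|v\|_2\le\frac32\|h(w_k)\|_2$. It follows that $\|R_k\|_2\le3q\|h(w_k)\|_2$.

Theorem 1 and H1-a) now give

$$\mathbb E[W(\hat w)]\le\frac\Delta{\mu\gamma T}+\frac14\max\big\{\epsilon,\mathbb E[W(\hat w)]\big\}.$$

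Thus $T=\lceil2\Delta/(\mu\gamma\epsilon)\rceil$ suffices. The cost is at most $n+3T$, and $\gamma^{-1}=O(n+n^{2/3}\epsilon^{-1/3})$. ∎

This improves on the bound of [1] whenever $n\ll\epsilon^{-2}$.

## VII. Conclusions

The bound of [1] has three sources: variance, discretization and bias. The variance term cannot be improved, so our gain in rate matters when the noise is multiplicative, small, or reduced by mini-batches or control variates. Randomized extrapolation lowers the discretization term to its optimal order, for any smooth Lyapunov function. The optimal bias floor is $W_\star$.

The lower bounds on the rate use a dimension polynomial in the number of calls, and they do not prescribe $c_V$. We leave open the optimal rate for a fixed dimension or a fixed $c_V$, and the optimal rate of approach to a nonzero floor.

## Appendix: Proof of Proposition 1

The roots of $h$ will lie in a slowly widening tube around a hidden curve $B$. Outside the tube, the oracle reveals only the velocity $B'$. An algorithm must therefore integrate $B'$ accurately to find the tube.

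### A. Construction

Choose $\delta$ and $J$ as follows.

- In case (i), $\delta=m^{1/(2r+1)}$ and $J=1$.
- In case (ii), $\delta=1/m$ and $J=\lfloor m^{-1-1/r}\rfloor$.

Set $a=\sqrt{m/\delta}$. In both cases,

$$(a\delta)^2=m\delta\le1,\qquad a\le\min\{1,(\delta/J)^r\}.\tag{7}$$

Let $n=\lceil D/(m\delta)\rceil$, $\bar D=nm\delta\in[D,2D]$ and $M=8n(T+1)$. A point is written $w=(t,y_1,\dots,y_n)\in\mathbb R\times(\mathbb R^M)^n$.

For $q\ge0$, *round* $q$ is the interval $[(2^q-1)n\delta,(2^{q+1}-1)n\delta)$. Divide it into $n$ *slots* $(q,i)$ of length $2^q\delta$, and divide each slot into $J$ equal *cells*. In case (i) all cells are *active*. In case (ii) some will be made inactive. Each slot has a *label* $\theta_{q,i}$. The labels are independent and uniform on the canonical basis of $\mathbb R^M$.

Fix $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$ and $\int\beta=1/2$. Define $B=(B_1,\dots,B_n)$ by $B(0)=0$ and

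$$B_i'(t)=a\,\beta\Big(\frac{t-t_0}{t_1-t_0}\Big)\theta_{q,i}\quad\text{on each active cell }[t_0,t_1)\text{ of a slot }(q,i).$$

Elsewhere, $B_i'=0$. Near any $t$, at most one block $B_i$ varies. By (7), $\|B'\|\le a\le1$, and the derivatives of $B$ of orders $1$ to $r+1$ are bounded. Here and below, bounds and constants $C$ depend only on $r$.

Fix a smooth nondecreasing function $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\Psi(u)=\int_0^u\psi$, so that $-1\le\Psi(u)-u\psi(u)\le0$. With $\phi(z)=\sqrt{1+\|z\|^2}-1$, define

$$A=\sum_{i=1}^n\phi(y_i-B_i(t)),\qquad N=3072A+4\bar D-mt,\qquad b=\bar D+\bar D\log\big(1+e^{mt/\bar D}\big).$$

The function $b$ is increasing, its derivatives of orders $1$ to $r+1$ are bounded, and

$$\bar D+mt_+\le b\le2\bar D+mt_+.\tag{8}$$

The instance is

$$u=N/b,\qquad V=b\,\Psi(u),\qquad h=\psi(u)\,(1,B'(t)).$$

The oracle is $H(w,X)=\psi(u)(1,XB'(t)/p)$. The masks $X$ are independent Bernoulli variables with parameter $p=a^2/(a^2+\zeta^2)$.

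### B. Verification of the assumptions

We have $V\ge0$, $V(0)\le4\bar D\le8D$ and $\psi(u)^2\le\|h\|^2\le2\psi(u)^2$. The oracle is unbiased, and its variance is at most $\psi(u)^2a^2(1-p)/p\le\zeta^2\|h\|^2$.

The derivative of $A$ in the direction $(1,B')$ vanishes. Hence

$$\langle\nabla V,(1,B')\rangle=-m\psi(u)+b'\big(\Psi(u)-u\psi(u)\big)\le-m\psi(u),$$

which gives $\langle\nabla V,h\rangle\le-m\|h\|^2/2$.

The derivatives of $\phi$ of orders $1$ to $r+1$ are bounded independently of $M$. The terms of $A$ involve disjoint blocks, and locally at most one of them depends on $t$. Therefore $\|\nabla^jA\|\le C$ for $2\le j\le r+1$. Also $\|\nabla\phi\|^2\le2\phi$, so $\|\nabla A\|^2\le4A$.

On $\{0\le u\le1\}$, (8) gives $3072A\le b+mt\le2b$, and thus $\|\nabla N\|\le C\sqrt b$. Differentiate the identity $ub=N$ and use $b\ge1$. On this set, we obtain

$$\|\nabla u\|\le C/\sqrt b,\qquad\|\nabla^ju\|\le C\quad(1\le j\le r+1).$$

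Off this set, $\psi(u)$ is locally constant. The derivatives of $h$ up to order $r$ are therefore bounded. So is

$$\nabla^2V=\psi(u)\nabla^2N+b\,\psi'(u)\,\nabla u\nabla u^\top+\big(\Psi(u)-u\psi(u)\big)\nabla^2b.$$

### C. Points outside the tube

Call $w$ *far* if $u(w)\ge1$. At a far point, $h=(1,B')$ and $\|h\|\ge1$. By (8), every point with $t\le n\delta$ is far, since there $mt\le\bar D$.

Now let $t$ belong to round $q+1$, with $q\ge0$. Call a slot *full* if at least half of its cells are active. For a full slot $(q,i)$,

$$B_i(t)=\Lambda\theta_{q,i}+(\text{terms that do not involve }\theta_{q,i}),\qquad\Lambda\ge2^qa\delta/4.$$

Say that $w$ *guesses* this slot if $\|y_i-B_i(t)\|<2^qa\delta/8$. Given $w$ and all other labels, at most one of the $M$ values of $\theta_{q,i}$ makes $w$ guess the slot.

We have $\phi(z)\ge\|z\|^2/3$ for $\|z\|\le1$. By convexity and (7), each full slot of round $q$ that $w$ does not guess contributes at least $2^qm\delta/192$ to $A$. If there are at least $n/2$ such slots, then

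$$A\ge2^q\bar D/384\ge mt/1536,$$

because $mt\le2^{q+2}\bar D$. In that case $N\ge4\bar D+mt\ge b$. We have shown the following.

$(\ast)$ *A point is far if it fails to guess at least $n/2$ full slots of the preceding round.*

### D. Case (i)

Since $n\ge D/(m\delta)$ and $a^2=m/\delta$, the assumption on $T$ implies $T\le n/(16p)$.

Run the algorithm against the simplified oracle $(1,XB'(t)/p)$. When $X=1$, declare the label of the slot containing $t$, if there is one, *revealed*. Each answer depends only on the query, the mask and the revealed labels. Consequently, an unrevealed label is uniform given the algorithm's randomness, the past masks, the past revealed labels and all other labels.

By Markov's inequality, more than $n/2$ labels are revealed with probability at most $1/8$. By a union bound, some query or the output guesses an unrevealed slot of its preceding round with probability at most $(T+1)n/M=1/8$.

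Outside these two events, $(\ast)$ shows that all queries and the output are far. The true and simplified oracles agree at far points, so the two runs coincide. Thus $\|h(\hat w)\|\ge1$ with probability at least $3/4$. By averaging, the same holds for some fixed choice of the labels.

### E. Case (ii)

Here $p=1$ and $T\le nJ/4$. Run the algorithm against the constant answer $(1,0)$. This determines its queries and its output. Make inactive every cell that contains the first coordinate of a query, so that $B'=0$ at all queries.

At most $nJ/4$ cells are inactive, so every round has at least $n/2$ full slots. With probability at least $7/8$ over the labels, neither a query nor the output guesses a full slot of its preceding round. Fix such labels.

By $(\ast)$, all these points are far. The exact oracle therefore returns $(1,0)$ at every query, and the run above is the true one. Its output satisfies $\|h(\hat w)\|\ge1$. ∎
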